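# Decentralized Stabilization of Linear Fractional-Order Interconnected Systems with Unknown and Reversing Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear Caputo interconnected systems can be stabilized by decentralized output feedback when the control coefficients are unknown functions of time. The orders are arbitrary numbers in $(0,1]$, each station has one input, and the stations share a clock but no communication channel. The coefficients are bounded and measurable. They must keep their signs and stay away from zero only on common intervals of some fixed positive length, which recur with bounded gaps at unknown times. At all other times they may vanish or reverse arbitrarily. We prove that stabilization in the presence of disturbances is possible if and only if the system has no unstable quotient fixed mode. Given the plant and the bounds that describe the coefficients, the controller achieves a linear disturbance gain and algebraic decay. A switching law that needs neither of them achieves boundedness under bounded disturbances and bounded continuous noise. With a different weight, it achieves convergence when these signals are $O(1/\log t)$.

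## I. Introduction

In decentralized control, each station computes its input from its own measurements. For a known integer-order linear plant, the limits of this structure are well understood. Time-invariant linear feedback can stabilize the plant exactly when its fixed modes are stable [2], [3]. Time-varying feedback does better, because stations can signal through the plant [4], [5], and only the quotient fixed modes remain as an obstruction [6].

Unknown control directions are usually treated with Nussbaum gains [7]. Versions for time-varying coefficients and several directions appear in [8]–[10]. They concern structured plants whose coefficients never change sign. Switching control [11] and periodic compensation [12] allow nonminimum-phase plants with constant parameters, and [13] allows piecewise smooth parameters in minimum-phase plants. Extremum seeking [14] tolerates sign changes, using the measured value of a control Lyapunov function. Intermittent coefficients of known sign are studied under state feedback in [15].

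Nussbaum gains have also been applied to fractional-order systems [16]. Liang, Zheng and Ahn [1] posed the decentralized problem for fractional-order interconnected systems with unknown time-varying coefficients. They consider nonlinear strict-feedback subsystems of one common order, with measured local states and coefficients of one common, constant sign.

This leaves a basic question: for which fractional-order interconnections can unknown time-varying directions be overcome at all? We answer it for linear plants. There are three difficulties. The plant has infinite memory, so each signal sent through it is mixed with all earlier ones. These signals pass through the same unknown coefficients as the control action. Finally, a merely measurable coefficient cannot be estimated now and compensated later.

The contributions are as follows.

1. An input recovery technique is developed (Theorem 1). After a pause in all inputs, a station can measure the impulse that an actuator actually delivers, provided only that the transfer function between them is not identically zero.

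2. The absence of unstable quotient fixed modes is shown to be necessary and sufficient for decentralized stabilization with disturbances (Theorem 2). It is necessary even when all coefficients equal one. It is sufficient even when they are usable only on the short, unknown, recurring intervals of Assumption 1. No minimum-phase, relative-degree or weak-coupling condition is needed. To our knowledge, sufficiency is new even for integer orders.

3. For the same class of systems, knowledge of the plant, its orders, its dimension and the coefficient bounds is removed by local switching (Theorem 3). The linear gain is then replaced by a boundedness or convergence statement.

Section II formulates the problem and Section III presents the recovery technique. Sections IV and V contain the design and its analysis. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and problem formulation

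### A. Preliminaries

Let $\alpha\in(0,1]^n$ and $\underline\alpha=\min_k\alpha_k$. The Caputo equation $\mathcal D^\alpha x=f$ means $x_k=x_k(0)+I^{\alpha_k}f_k$, where $I^a$ is the Riemann–Liouville integral [17]. Put $\Delta(s)=\operatorname{diag}(s^{\alpha_k})$, with principal powers, and $\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\}$. Signals are Borel measurable, locally bounded and zero for $t<0$.

Fix $0<\gamma<\beta<\underline\alpha$. With a constant $H>0$ specified in Section IV, define

$$\|f\|_{\infty,T}=\sup_{t\le T}\frac{|f(t)|}{(1+T-t)^\gamma},\qquad \|f\|_{1,T}=\sup_{t\le T}\frac{\int_{t-H}^t|f|}{(1+T-t)^\gamma}.$$

Let $L^1_\gamma$ be the space with norm $\|\kappa\|_\gamma=\int_0^\infty(1+t)^\gamma|\kappa(t)|\,dt$. Since $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, both signal norms satisfy

$$\|\kappa*f\|_T\le\|\kappa\|_\gamma\|f\|_T,\qquad \|f\|_t\le(1+T-t)^\gamma\|f\|_T\quad(t\le T).\tag{1}$$

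***Definition 1:*** For $b\in(0,1)$, the class $\mathcal S_b$ consists of the functions $F$ that are analytic in some sector $|\arg s|<\theta$ with $\theta>\pi/2$ and satisfy there $F(s)=F(0)+O(|s|^b)$ at zero and $F(s)=O(|s|^{-b})$ at infinity.

***Lemma 1:*** Every $F\in\mathcal S_b$ is the Laplace transform of a kernel $f$ that is analytic in a sector around the positive axis, where

$$|f(t)|\le c\min\{|t|^{b-1},|t|^{-1-b}\}.$$

***Proof:*** Put $f(t)=(2\pi\mathrm i)^{-1}\int e^{st}F(s)\,ds$ along the rays $\arg s=\pm\theta'$, with $\pi/2<\theta'<\min\{\theta,\pi\}$. On these rays $|F|\le c|s|^{-b}$ and $|F-F(0)|\le c|s|^b$. For small $|\arg t|$ we also have $|e^{st}|\le e^{-c'|s||t|}$ and $\int e^{st}ds=0$. This gives analyticity and both bounds. Fubini's theorem and Cauchy's formula identify the transform. ∎

We use three consequences.

- Kernels of functions in $\mathcal S_\beta$ belong to $L^1_\gamma$. If $F$ is a constant plus such a function and $F(0)=0$, its step response is $-\int_t^\infty f=O((1+t)^{-\beta})$.
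- The characteristic function $\det(\Delta(s)-A)$ is a nonzero finite combination of powers $s^a$ with $0\le a\le n$. Hence its modulus is at least $c|s|^n$ near zero, and it has finitely many zeros in $|\arg s|\le3\pi/4$.
- If it has no zero in $\overline{\mathbb C}_+$, then $(\Delta-A)^{-1}\in\mathcal S_\beta$. The free response is the step response of $(\Delta-A)^{-1}\Delta x(0)$, so it is $O((1+t)^{-\beta})|x(0)|$.

***Lemma 2 (Titchmarsh [18]):*** Let $f_1,f_2\in L^1(0,\tau)$ and $f_1*f_2=0$ a.e. on $(0,\tau)$. Then $f_1=0$ a.e. on $(0,\tau_1)$ and $f_2=0$ a.e. on $(0,\tau_2)$, for some $\tau_1,\tau_2\in[0,\tau]$ with $\tau_1+\tau_2\ge\tau$.

### B. Problem formulation

Consider the system with $N$ stations

$$\mathcal D^\alpha x=Ax+\sum_{i=1}^NB_i\,g_i(t)u_i+d,\qquad y_i=C_ix+\nu_i,\qquad x(0)=x_0.\tag{2}$$

Here $x\in\mathbb R^n$, $u_i\in\mathbb R$ and $y_i\in\mathbb R^{p_i}$. The matrices are real and otherwise arbitrary. The signal $d$ is a disturbance and $\nu_i$ is measurement noise. We call $w_i=g_iu_i$ the *delivered input*. Let $B$ and $C$ collect the $B_i$ and $C_i$. A set of stations used as a subscript selects the corresponding blocks.

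***Assumption 1:*** For some integer $\mu\ge2$, the coefficients belong to the following class $\mathcal G_\mu$. They are measurable and satisfy $|g_i|\le\mu$. Every interval of length $\mu$ contains a subinterval of length $1/\mu$ on which every $g_i$ has constant sign and $|g_i|\ge1/\mu$.

An interval with the last two properties is called *regular*.

***Remark 1:*** The signs may differ between stations and between regular intervals. Neither the signs nor the positions of these intervals are known. Assumption 1 contains the coefficient assumption of [1]. It also allows sinusoidal coefficients, and outages or arbitrary sign chattering during all but an arbitrarily small fraction of the time.

A *decentralized controller* is a family of causal maps $y_i\mapsto u_i$, possibly nonlinear and time-varying. We require the loop to be uniquely solvable on every finite interval for the data under consideration, also when some stations are switched off.

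Let $\chi(s)=\det(\Delta(s)-A)$ and $G_{ij}=C_i(\Delta-A)^{-1}B_j$. Write $j\to i$ if $G_{ij}\not\equiv0$. The strongly connected components $S_1,\dots,S_L$ of this graph are called *groups*. We order them so that $G=(G_{ij})$ is block lower triangular, with diagonal blocks $G^{(l)}$. A group and its stations are *active* if $G^{(l)}\not\equiv0$. Every active station lies on a cycle, possibly a loop.

***Definition 2:*** A point $\lambda\in\overline{\mathbb C}_+$ is an *unstable quotient fixed mode* if

$$\chi_K(\lambda):=\det(\Delta(\lambda)-A-BKC)=0$$

for every real matrix $K$ that is block diagonal with respect to the groups.

For integer orders this is the notion of [6]. Put

$$W(t)=(1+t)^{-\gamma}|x_0|+\|d\|_{\infty,t}+\|\nu\|_{\infty,t}.$$

This function also satisfies the second inequality in (1). The control objective is

$$|x(t)|+|u(t)|\le\Gamma\,W(t)\qquad\text{for all }t\ge0,\ x_0,\ d,\ \nu\text{ and }g\in\mathcal G_\mu.\tag{3}$$

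Under (3), bounded disturbances give bounded signals and vanishing disturbances give vanishing signals. Without disturbances the decay is $O(t^{-\gamma})$.

Finally, let $e_\alpha$ be the kernel of $(\Delta+I)^{-1}$. Then (2) is equivalent to

$$x=x^{\rm f}+e_\alpha*\big((A+I)x+Bw+d\big),\tag{4}$$

where $x^{\rm f}=O((1+t)^{-\beta})|x_0|$ solves $\mathcal D^\alpha x^{\rm f}=-x^{\rm f}$ with $x^{\rm f}(0)=x_0$.

## III. Fractional-order input recovery technique

Station $i$ passes its measurement through the scalar filter $M=\chi/\det(\Delta+I)$ and obtains a signal $z_i$. Both $M-1$ and

$$M(\Delta-A)^{-1}=\operatorname{adj}(\Delta-A)/\det(\Delta+I)$$

belong to $\mathcal S_\beta$, and $M(\Delta-A)^{-1}\Delta$ vanishes at zero. Hence, even for an unstable plant,

$$z_i=\sum_jn_{ij}*w_j+z_i^0,\qquad |z_i^0(t)|\le cW(t),\tag{5}$$

where $n_{ij}$ is the kernel of $MG_{ij}\in\mathcal S_\beta$.

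***Theorem 1:*** Let $j\to i$, $\tau>0$ and $\varepsilon>0$. There exist finitely many row vectors $\phi_k$, delays $\theta_k\in[0,2\tau]$ and a constant $c_\varepsilon$ with the following property. Let $t\ge2\tau$. If all inputs vanish on $[t-2\tau,t-\tau)$ and all except $u_j$ vanish on $[t-\tau,t)$, then

$$\Big|\sum_k\phi_kz_i(t-\theta_k)-\int_{t-\tau}^tw_j\Big|\le\varepsilon\|w\|_{\infty,t}+c_\varepsilon W(t).\tag{6}$$

***Proof:*** See Appendix A.

***Remark 2:*** The pause does not erase the memory of the plant. It exposes that memory, whose contribution is analytic in time and can therefore be extrapolated and subtracted. Zeros of $G_{ij}$ play no role.

***Remark 3:*** We do not use the Nussbaum criterion of [1, Theorem 1], which fails on $[0,\infty)$ as stated. For $\mathcal N(\delta)=e^{\delta^2}\sin(\pi\delta/2)$, take $V\equiv0$ and $\dot\delta=1/(1+e^{\delta^2})$. Then $\mathcal D^\alpha V\le-V+(\mathcal N(\delta)+1)\dot\delta+1$, yet $\delta\to\infty$.

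## IV. Decentralized controller design

In this section, the plant has no unstable quotient fixed mode and $\mu$ is given. Each active group runs a nominal controller on a virtual plant. A finite-dimensional variable, called the debt, records the mismatch between nominal and delivered inputs. The group tries repeatedly to cancel this debt. A failed attempt increases it by at most a fixed factor, whereas an attempt in a regular interval reduces it by as large a factor as we wish.

The design has two accuracy parameters, $\eta\in(0,1/4]$ and $\varepsilon>0$. We distinguish three kinds of constants, which may change from line to line:

- $c$ is independent of both $\eta$ and $\varepsilon$;
- $c_*$ may depend on $\eta$, but not on $\varepsilon$;
- $c_\varepsilon$ may depend on both.

None of them depends on time, $g$, $x_0$, $d$ or $\nu$.

***Step 1 (nominal controller and debt):***

***Lemma 3:*** For the active groups there exist finite-dimensional controllers

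$$\dot\xi_l=P_l\xi_l+Q_ly_{S_l},\qquad u_{S_l}=J_l\xi_l$$

such that, with $g_i\equiv1$ and all other inputs zero, the closed-loop characteristic function has no zero in $\overline{\mathbb C}_+$.

***Proof:*** See Appendix B.

Let $\kappa\in L^1_\gamma$ be the kernel of this nominal loop, from additive terms in its equations to its state.

Let $\varpi(s)=s^{n+1}\prod(s-\lambda)$, where the product runs over the nonzero zeros of $\chi$ in $|\arg s|\le3\pi/4$, with multiplicity. This is a real polynomial, say of degree $q$, and

$$\varpi(s)(s+1)^{-q}(\Delta(s)-A)^{-1}\in\mathcal S_\beta.\tag{7}$$

Choose a controllable pair $(\Lambda,\psi_0)$ with $\det(sI-\Lambda)=\varpi(s)$, and put $\psi(t)=e^{-\Lambda t}\psi_0$.

In each active group choose a *leader*. For each active station $j$ choose a *monitor*, namely a station $i$ in the same group with $j\to i$. Inactive stations apply zero input.

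The leader of $S_l$ will receive delayed estimates $\hat y_{S_l}$ and $\hat w_{S_l}$. On the time interval that they cover, it solves the following equations for $j\in S_l$, with zero initial values:

$$\begin{aligned}\mathcal D^\alpha\tilde x_j&=A\tilde x_j+B_j(\hat w_j-v_j),&\dot\zeta_j&=\Lambda\zeta_j+\psi_0(\hat w_j-v_j),\\ \dot\xi_l&=P_l\xi_l+Q_l\Big(\hat y_{S_l}-C_{S_l}\sum_{j\in S_l}\tilde x_j\Big),& v_{S_l}&=J_l\xi_l.\end{aligned}\tag{8}$$

The vector $\zeta_j\in\mathbb R^q$ is the *debt* of station $j$. There is a row $\varphi$ with $(s+1)^q/\varpi(s)=1+\varphi(sI-\Lambda)^{-1}\psi_0$. Thus $\tilde x_j$ is the response of the stable system (7) to $B_j(\hat w_j-v_j+\varphi\zeta_j)$, and

$$\|\tilde x_j\|_{1,T}\le c\big(\|\hat w_j-v_j\|_{1,T}+\|\zeta_j\|_{1,T}\big).\tag{9}$$

For inactive stations we set $v_j,\hat w_j,\tilde x_j,\zeta_j$ equal to zero.

***Step 2 (division of time):*** Put $H=(2N+1)\mu$. Each *frame* $F_k=[kH,(k+1)H)$ is divided into $2N+1$ *windows* of length $\mu$. Each window is divided into $2\mu^2$ equal *cells*. By Assumption 1, every window contains a regular cell. For $T\in H\mathbb N$, the norm $\|f\|_{1,T}$ is equivalent, uniformly in $T$, to

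$$\max_{F_k\subset[0,T]}(1+T-kH)^{-\gamma}\int_{F_k}|f|.\tag{10}$$

Let $\Pi$ denote averaging over the intervals of a grid whose mesh $h\le\eta$ divides the cell length. Choose $h$ so small that

$$\|\kappa*(f-\Pi f)\|_{1,T}\le\eta\|f\|_{1,T}\qquad\text{for all }f\text{ and }T\in H\mathbb N.\tag{11}$$

This is possible for the following reason. The operators $\Pi$ are uniformly bounded by (10), so by density it suffices to treat $\kappa\in C_c^1(0,\infty)$. Then $\kappa*(f-\Pi f)=\kappa'*\Phi$, where $\Phi(t)=\int_0^t(f-\Pi f)$. The function $\Phi$ vanishes at the grid points, so $\|\Phi\|_{1,T}\le ch\|f\|_{1,T}$.

Finally, divide time into *slots* whose length $2\tau$ divides $h$. Each slot has at most one owner, according to a fixed $H$-periodic schedule. All inputs vanish in the first half of a slot. In the second half, only the owner $j$ acts, and it applies a constant $a/\tau$. We call this a *pulse of size $a$*. Its delivered impulse is

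$$b=\int w_j=\bar ga,\qquad|\bar g|\le\mu.$$

In a regular cell, $|\bar g|\ge1/\mu$ and $\bar g$ has the sign of $g_j$. At the end of the slot, every station $i$ with $j\to i$ obtains a *reading* $\hat b$ of $b$ from Theorem 1.

***Step 3 (messages):*** The size of a pulse is distorted by $g_j$, but its position in time is not. We therefore combine logarithmic quantization [19] with pulse-position coding.

Let $\vartheta=(1+\eta)^{1/N}$, and let $n_0$ be the least integer with $\vartheta^{n_0}\ge4\mu^2$. Then $\vartheta^{n_0}\le8\mu^2$. A *word* consists of $2n_0$ slots owned by the sender, indexed by a sign and a residue modulo $n_0$.

To send a real number $m\ne0$ along an edge, the sender finds the integer $\ell$ with $\vartheta^\ell\le|m|<\vartheta^{\ell+1}$. It applies one pulse of size $\eta\vartheta^\ell$, in the slot indexed by $(\operatorname{sgn}m,\ell\bmod n_0)$. For $m=0$ it stays silent. The word may be repeated.

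The receiver selects the first reading of largest modulus among all repetitions, and writes this modulus as $\eta R$. The position of that reading gives a sign and a residue. The receiver outputs $\hat m=\pm\vartheta^{\ell'}$ with that sign, where $\ell'$ is the unique integer with that residue such that

$$R/(2\mu)\le\vartheta^{\ell'}<\vartheta^{n_0}R/(2\mu).\tag{12}$$

If $R=0$, it outputs zero.

Within a group, numbers are relayed along fixed paths of at most $N$ edges. A *slow message* uses one window per edge and repeats its word in every cell of that window. A *fast message* uses consecutive words inside one cell, without repetition. A message from a station to itself is exact.

***Lemma 4:*** Suppose that all readings have errors at most $E$. For every message, $|\hat m|\le c|m|+c_*E$, and the moduli of its pulse sizes sum to at most $c\eta|m|+c_*E$. If the message is slow, or is fast and lies in a regular cell, then

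$$|\hat m-m|\le\eta|m|+c_*E.\tag{13}$$

***Proof:*** On one edge, $R\le\mu|m|+E/\eta$, so (12) gives

$$|\hat m|\le4\mu^2|m|+4\mu E/\eta.$$

There are at most $N$ edges and at most $2\mu^2$ repetitions per edge. The first two claims follow.

Now suppose that one repetition lies in a regular cell, that $m\neq0$, and that $E<\eta\vartheta^\ell/(2\mu)$. The reading of that pulse has modulus greater than $\eta\vartheta^\ell/(2\mu)$, whereas empty slots give at most $E$. Hence the sign and the residue are correct. Moreover $\vartheta^\ell/(2\mu)<R\le2\mu\vartheta^\ell$, so $\ell$ satisfies (12). Thus $|\hat m-m|\le(\vartheta-1)|m|$.

If instead $m=0$ or $E\ge\eta\vartheta^\ell/(2\mu)$, then $|m|+|\hat m|\le c_*E$. Composing at most $N$ edges and using $\vartheta^N-1=\eta$ gives (13). ∎

***Step 4 (reports and targets):*** In the first $N$ windows of $F_k$, the following numbers are sent to the leaders as slow messages, for every grid interval $I\subset F_{k-1}$:

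- each active station $i$ sends the components of $\int_Iy_i$;
- the monitor of $j$ sends the sum of its readings of all slots in $I$ owned by $j$.

The leader divides the received numbers by $h$ and obtains step functions $\hat y,\hat w$ on $F_{k-1}$. It then solves (8) up to time $kH$. For $k=0$ there are no reports.

In the next $N$ windows, the leader sends the components of $-\zeta_j(kH)$ to the monitor of $j$, again as slow messages. The monitor stores the received vector as its *target* $\Theta_j$.

***Step 5 (action):*** Put $\varrho=1-1/(8\mu^2)$ and choose $\bar p$ with $4\mu\varrho^{\bar p}\le\eta$. A *burst* for station $j$ with goal $b^\star$ consists of rounds $p=0,\dots,\bar p$. In round $p$, the monitor sends a command $a_p$ as a fast message. Station $j$ applies an *action pulse* of the received size, and the monitor takes its reading $\hat b_p$. With $\operatorname{sgn}0=1$, the commands are

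$$a_0=|b^\star|,\qquad a_p=\operatorname{sgn}(\hat b_0)\operatorname{sgn}(r_p)\,\varrho^{p-1}|b^\star|,\qquad r_p=b^\star-\sum_{p'<p}\hat b_{p'}.\tag{14}$$

In each cell of the last window, fix interior times $\sigma_1<\dots<\sigma_q$, measured from the start of the frame, such that the vectors $\psi(\sigma_1),\dots,\psi(\sigma_q)$ form a basis. They exist by controllability and are chosen independently of $\eta$.

At the start of the cell, the monitor writes $\Theta_j=\sum_\iota b_\iota^\star\psi(\sigma_\iota)$. Just after $\sigma_\iota$ it runs a burst with goal $b^\star_\iota$. At the end of the cell, it subtracts from $\Theta_j$ each reading $\hat b_p$ multiplied by the corresponding $\psi(\sigma_\iota)$.

The number of slots needed in Steps 3–5 does not depend on $\tau$ or $\varepsilon$. We can therefore choose $\tau$, depending on $\eta$, so small that all words fit into their cells without overlap. We also require the bursts of all stations at $\sigma_\iota$ to fit consecutively into $[\sigma_\iota,\sigma_\iota+\eta]$, and to end before the next burst time and before the end of the cell.

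This completes the design. The value $u_i(t)$ depends only on $y_i$ on $[0,t-\tau]$, and it is zero if $y_i$ vanishes there. In particular, the closed loop has a unique global solution.

***Remark 4:*** Signalling through the plant goes back to [4], [5]. The subtraction of $\tilde x_j$ in (8) is the model-recovery idea of anti-windup design [20].

## V. Stability analysis

Let $E_k$ be the largest reading error in $F_{k-1}\cup F_k$.

***Lemma 5:*** For a suitable $c_*$, put

$$\mathcal E_k=\eta\Big(|\zeta(kH)|+\int_{F_{k-1}}(|y|+|u|)\Big)+c_*E_k.$$

Then every active station $j$ satisfies

$$\int_{F_{k-1}}\big(|\hat w_j-\Pi w_j|+|\hat y_j-\Pi y_j|\big)\le c\,\mathcal E_k,\tag{15}$$

$$\int_{F_k}|u_j|\le c|\zeta_j(kH)|+c\,\mathcal E_k,\tag{16}$$

$$\Big|\zeta_j(kH)+\int_{F_k}\psi(t-kH)w_j(t)\,dt\Big|\le c\,\mathcal E_k.\tag{17}$$

***Proof:*** Write $E=E_k$. The numbers of messages and slots in a frame can be absorbed in $c_*$. Summing (13) over the reports gives (15).

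*One burst.* By (14), $\sum_p|a_p|\le(1+8\mu^2)|b^\star|$. By Lemma 4, in any cell, the moduli of the action pulses and of their readings sum to at most $c|b^\star|+c_*E$. This constant $c$ does not depend on $\bar p$.

Suppose that the cell is regular, and let $\varsigma$ be the sign of $g_j$ there. By (13) and $\eta\le1/4$,

$$\hat b_p=\varsigma k_pa_p+O(c_*E),\qquad k_p\in[3/(4\mu),\,5\mu/4].$$

If this error bound is less than $\varrho^{\bar p}|b^\star|/(4\mu)$, then $\varsigma\hat b_p/a_p\in[1/(2\mu),2\mu]$ in every round. Thus $\operatorname{sgn}\hat b_0=\varsigma$ and $|r_1|\le4\mu|b^\star|$. For $p\ge1$, the reading $\hat b_p$ has the sign of $r_p$. Hence $|r_p|\le4\mu\varrho^{p-1}|b^\star|$ implies

$$|r_{p+1}|\le\max\{4\mu-1/(2\mu),\,2\mu\}\,\varrho^{p-1}|b^\star|=4\mu\varrho^p|b^\star|.$$

If the error bound is not that small, then $|b^\star|\le c_*E$. In both cases,

$$|r_{\bar p+1}|\le\eta|b^\star|+c_*E.$$

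*The last window.* After a cell, the new target is the combination of the $\psi(\sigma_\iota)$ whose coefficients are the final remainders of the bursts. Its norm is therefore at most $c|\Theta_j|+c_*E$ after any cell, and at most $c\eta|\Theta_j|+c_*E$ after a regular cell.

There are $2\mu^2$ cells, and at least one is regular. By (13), the initial target is within $c\eta|\zeta_j(kH)|+c_*E$ of $-\zeta_j(kH)$. Hence the final target has norm at most $c\eta|\zeta_j(kH)|+c_*E$. Also, the moduli of all commands and action pulses for $j$ sum to at most $c|\zeta_j(kH)|+c_*E$.

*The whole frame.* The moduli of all reports, targets and commands sum to at most

$$c\Big(|\zeta(kH)|+\int_{F_{k-1}}(|y|+|u|)\Big)+c_*E.$$

By Lemma 4, all message pulses together have total size at most $c\mathcal E_k$. This proves (16).

The initial target minus the final target is the sum of the terms $\hat b_p\psi(\sigma_\iota)$. During a burst, $\psi$ differs from $\psi(\sigma_\iota)$ by at most $c\eta$. This sum therefore differs from the integral in (17) by at most $c\mathcal E_k$, which proves (17). ∎

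***Theorem 2:*** For system (2), the following statements are equivalent.

(a) There is no unstable quotient fixed mode.

(b) For every integer $\mu\ge2$ and every $\gamma\in(0,\underline\alpha)$, some decentralized controller achieves (3).

(c) For $g_i\equiv1$ and $x_0=0$, some decentralized controller keeps $x$ bounded whenever $d$ and $\nu$ are continuous and tend to zero.

***Proof:*** Clearly (b) implies (c). Appendix C proves that (c) implies (a). Assume (a), and use the controller of Section IV.

Fix $T\in H\mathbb N$, put $\omega_k=(1+T-kH)^\gamma$, and define the finite quantities

$$Z=\|u\|_{1,T+H}+\|x\|_{1,T}+\max_{kH\le T}\frac{|\zeta(kH)|}{\omega_k},\qquad \Upsilon=(\eta+c_*\varepsilon)Z+c_\varepsilon W(T+H).$$

Pulses are constant on intervals of length $\tau$, so $\|w\|_{\infty,T+H}\le c_*\|u\|_{1,T+H}$. By (1) and (6), the constants in $\Upsilon$ can be chosen so that

$$\mathcal E_k\le c\,\omega_k\Upsilon\qquad(kH\le T).\tag{18}$$

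*The debts.* For $(k+1)H\le T$, equation (8) gives

$$\zeta_j((k+1)H)=e^{\Lambda H}\Big(\zeta_j(kH)+\int_{F_k}\psi(t-kH)(\hat w_j-v_j)\,dt\Big).$$

By (15), replacing $\hat w_j$ with $w_j$ changes the integral by at most $c\mathcal E_{k+1}+ch\int_{F_k}|u_j|$. Since $h\le\eta$, (17) and (18) yield

$$|\zeta_j((k+1)H)|\le c\int_{F_k}|v_j|+c\,\omega_k\Upsilon.$$

Now (16) bounds $u_j$, and (15) then bounds $\hat w_j$. The differential equation for $\zeta_j$ bounds it inside each frame, and (9) bounds $\tilde x_j$. Altogether,

$$\max_{kH\le T}\frac{|\zeta_j(kH)|}{\omega_k}+\|u_j\|_{1,T+H}+\|\tilde x_j\|_{1,T}\le c\big(\|v_j\|_{1,T}+\Upsilon\big).\tag{19}$$

*The virtual loop.* Put $x^v=x-\sum_j\tilde x_j$. If $j$ belongs to a group later than $S_l$, then $C_{S_l}\tilde x_j=0$. Hence $x^v(0)=x_0$ and

$$\begin{aligned}\mathcal D^\alpha x^v&=Ax^v+Bv+d+B(w-\hat w),\\ \dot\xi_l&=P_l\xi_l+Q_l\Big(C_{S_l}x^v+(\nu+\hat y-y)_{S_l}+\sum_{j\in S_1\cup\dots\cup S_{l-1}}C_{S_l}\tilde x_j\Big).\end{aligned}$$

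This is the nominal loop with additive terms. By (11), (15) and (18), the contribution of $x_0$, $d$, $\nu$, $w-\hat w$ and $\hat y-y$ to $\|(x^v,\xi)\|_{1,T}$ is at most $c\Upsilon$.

The remaining terms enter as measurement errors. Let $K(s)$ be the block diagonal transfer matrix of the nominal controller. Measurement errors act on $v$ through the stable matrix $K(I-GK)^{-1}$, which is block lower triangular. Therefore

$$\|v_{S_l}\|_{1,T}\le c\Upsilon+c\sum_{j\in S_1\cup\dots\cup S_{l-1}}\|\tilde x_j\|_{1,T}.$$

Induction on $l$ now bounds the left side of (19) by $c\Upsilon$ for every $j$. Consequently $\|x^v\|_{1,T}\le c\Upsilon$, and

$$Z\le c(\eta+c_*\varepsilon)Z+c_\varepsilon W(T+H).$$

Choose first $\eta$ with $c\eta\le1/4$, and then $\varepsilon$ with $cc_*\varepsilon\le1/4$. We obtain $Z\le c_\varepsilon W(T+H)$.

*The pointwise bound.* We already have $\|u\|_{\infty,T}\le c_*Z$. In (4), split $e_\alpha$ at a time $t_0$ so small that $|A+I|\,\|e_\alpha1_{(0,t_0)}\|_\gamma\le1/2$. The other part of the kernel is at most $c(1+t)^{-1-\beta}$. Summing its convolution with $|x|$ over intervals of length $H$, and using $\beta>\gamma$, gives

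$$\|x\|_{\infty,T}\le c\big(\|x\|_{1,T}+\|u\|_{\infty,T}+W(T)\big).$$

Given $t$, take the least $T\in H\mathbb N$ with $T>t$. By causality we may set $d$ and $\nu$ to zero after $t$. Then $W(T)\le W(t)$ and $W(T+H)\le W(t)$, and (3) follows. ∎

***Remark 5:*** If $\underline\alpha<1$, the decay exponent cannot exceed $\underline\alpha$. Let $d=0$, $\alpha_k=\underline\alpha$, $x_k(0)\ne0$ and $x\to0$. Then

$$\int_0^t(Ax+Bw)_k=I^{1-\underline\alpha}\big(x_k-x_k(0)\big)(t)$$

has exact order $t^{1-\underline\alpha}$. Hence $|x|+|u|$ is not $o(t^{-\underline\alpha})$.

The design does not depend on an exact model.

***Corollary 1:*** The controller above achieves (3), with a larger $\Gamma$, for all plants (2) of the same dimensions whose data $(\alpha',A',B',C')$ are sufficiently close to $(\alpha,A,B,C)$.

***Proof:*** The bounds of Lemma 1 for $1/(s^a+1)$ are uniform in $a\in[\beta,1]$. By dominated convergence, $e_{\alpha'}\to e_\alpha$ in $L^1_\gamma$ as $\alpha'\to\alpha$.

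For a trajectory of the perturbed plant, put $r=x-e_\alpha*((A+I)x+Bw)$. Equation (4) for that plant gives

$$\|r\|_{\infty,t}\le cW(t)+o(1)\big(\|x\|_{\infty,t}+\|u\|_{\infty,t}\big),$$

where $o(1)$ tends to zero with the perturbation. The signal $x-r$ is a trajectory of the original closed loop with zero initial state, disturbance $(A+I)r$ and noise $\nu+Cr+(C'-C)x$. Apply (3) to it, take the norm $\|\cdot\|_{\infty,t}$, and absorb the small terms. ∎

We now remove the model altogether. For fixed dimensions and fixed $\mu$, the plants satisfying (a) form a subset of a Euclidean space. Corollary 1 covers this set by open neighborhoods, and every such cover has a countable subcover. Taking the union over the dimensions and $\mu$, we obtain a countable family of controllers. For every plant satisfying (a) and every $\mu$, one of them achieves (3) with some $\gamma>0$. List them as $\mathcal K^{(1)},\mathcal K^{(2)},\dots$, with each occurring infinitely often.

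Choose the weight $\rho(t)\equiv1$ or $\rho(t)=\log(e+t)$. Station $i$ knows its label and uses the law

$$\begin{aligned}\delta_i(t)&=\min\Big\{k\ge1:\ \max_{s\le t}\rho(s)|y_i(s)|<k!\Big\},\qquad t_{i,k}=\inf\{t:\delta_i(t)\ge k\},\\ u_i(t)&=\operatorname{sat}_{k!/\rho(t)}\Big(\mathcal K_i^{(k)}\big[y_i1_{[t_{i,k},\infty)}\big](t)\Big)\qquad\text{while }\delta_i(t)=k.\end{aligned}\tag{20}$$

Here $\operatorname{sat}_a$ clips to $[-a,a]$. If $\mathcal K^{(k)}$ has no $i$th component of the right dimension, the station applies zero. The search through a countable family follows [11]. As in multiple-Nussbaum arguments such as [1], the proof follows the station with the highest level.

***Theorem 3:*** Let (2) have no unstable quotient fixed mode, and let Assumption 1 hold for some unknown $\mu$. Suppose that $\nu$ is continuous and that $\rho(|d|+|\nu|)$ is bounded. Under the plant-independent law (20), the solution exists for all time, every station switches finitely often, and $\rho(|x|+|u|)$ is bounded.

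***Proof:*** The outputs are continuous and each listed controller acts with a positive delay. Hence the solution continues uniquely as long as the levels $\delta_i$ remain bounded.

Fix a listed controller that achieves (3) for this plant and this $\mu$. Take an index $k>\max_i\delta_i(0)$ at which it occurs. The constants below may depend on the trajectory data, but not on $k$. Let $T^*$ be the infimum of the times at which some level exceeds $k$ or some station at level $k$ saturates.

Before $t_{i,k}$, both $\rho|y_i|$ and $\rho|u_i|$ are at most $(k-1)!$. Put $\bar u_i=u_i1_{[t_{i,k},\infty)}$. On $[0,T^*)$, the pair $(x,\bar u)$ is a trajectory of the plant under the fixed controller $\mathcal K^{(k)}$, with disturbance and noise

$$\bar d=d+\sum_iB_ig_iu_i1_{[0,t_{i,k})},\qquad\bar\nu_i=\nu_i-y_i1_{[0,t_{i,k})}.$$

This also covers stations that never reach level $k$. Both signals are bounded by $c(k-1)!/\rho$. Since $\rho(t)\le c\rho(s)(1+t-s)^\gamma$ for $s\le t$, (3) gives

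$$\rho\big(|x|+|y|+|\bar u|\big)\le c\,(k-1)!\qquad\text{on }[0,T^*).\tag{21}$$

Choose $k>2c$ and suppose that $T^*<\infty$. By continuity of $y$, no level exceeds $k$ at or just after $T^*$. Continue the fixed loop beyond $T^*$ with zero disturbance and noise. Its inputs still satisfy the bound in (21). Because the controller acts with a delay, they agree with the unclipped level-$k$ outputs in (20) for a short time after $T^*$. So no level-$k$ saturation occurs then either, which contradicts the definition of $T^*$.

Thus $T^*=\infty$. The levels are nondecreasing and at most $k$, and (21) completes the proof. ∎

## VI. Examples

### A. A system whose stabilizability depends on its orders

Consider

$$\begin{aligned}\mathcal D^{\alpha_1}x_1&=x_1+g_1u_1,&\mathcal D^{\alpha_2}x_2&=-x_2+g_2u_2,&\mathcal D^{\alpha_3}x_3&=-x_3+g_2u_2,\\ y_1&=x_2-x_3,& y_2&=x_1.\end{aligned}\tag{22}$$

Station 1 drives the unstable state but cannot see it. Station 2 sees it but cannot drive it. We have $G_{11}=G_{22}=0$ and

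$$G_{21}=\frac1{s^{\alpha_1}-1},\qquad G_{12}=\frac1{s^{\alpha_2}+1}-\frac1{s^{\alpha_3}+1}.$$

The only zero of $\chi$ in $\overline{\mathbb C}_+$ is $s=1$. Since $G_{12}(1)=0$, this zero persists under every finite-dimensional linear time-invariant decentralized controller, even when $g_i\equiv1$.

If $\alpha_2=\alpha_3$, the stations form separate groups and $s=1$ is a quotient fixed mode. No decentralized controller then keeps the state bounded under all vanishing disturbances.

If $\alpha_2\ne\alpha_3$, the stations form one group, and feedback from $y_2$ to $u_1$ moves the zero. Theorems 2 and 3 apply, for instance with $g_1=\sin t$ and $g_2=\cos\sqrt2t$.

### B. The regular intervals must be common to the stations

Take (22) with $\alpha_1=1$, $\alpha_2\ne\alpha_3$, $x_1(0)=1$ and any decentralized controller. Let $(g_1,g_2)=(\pm1,0)$ on $[2k,2k+1)$ and $(g_1,g_2)=(0,1)$ on $[2k+1,2k+2)$. Each coefficient separately satisfies Assumption 1.

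On $[2k,2k+1)$, the signal $y_1$, and hence $u_1$, does not depend on the sign chosen on that interval. Choose the signs successively so that $\int_{2k}^{2k+1}e^{-t}g_1u_1\,dt\ge0$. Then $x_1(t)\ge e^t$ at all integer times. Theorem 2 therefore fails if Assumption 1 is imposed on each station separately.

## VII. Conclusion

For linear fractional-order interconnected systems, the unknown, reversing and intermittent coefficients of Assumption 1 add no obstruction to decentralized stabilization. The only obstruction is an unstable quotient fixed mode, and it is already present when the coefficients are known constants.

The results establish what is possible, and they make no claim about practical performance. The gains may be very large, a common clock is used, and the readings and the switching list come from existence arguments. The nonlinear tracking problem of [1] is not covered.

## Appendix A. Proof of Theorem 1

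Select a scalar component of $y_i$ whose transfer function from $u_j$ is not identically zero. Let $n_1,\dots,n_N$ be the corresponding kernels in (5), extended by zero to negative times, and let $\mathbf n=(n_1,\dots,n_N)$. In the Banach space

$$\mathcal X=L^1(0,\tau)\times L^1_\gamma\big((2\tau,\infty);\mathbb R^N\big),$$

consider the elements

$$\Phi_\theta=\big(n_j(\cdot-\theta),\ \mathbf n(\cdot-\theta)\big),\qquad0\le\theta\le2\tau.$$

Under the hypotheses on the inputs, the selected component of $(z_i-z_i^0)(t-\theta)$ is the pairing of $\Phi_\theta$ with $(w_j(t-\cdot),w(t-\cdot))$. The dual norm of this pair is at most a constant times $\|w\|_{\infty,t}$. Its pairing with $(1,0)$ is the delivered impulse. By (5), it therefore suffices to show that $(1,0)$ lies in the closed span of the $\Phi_\theta$.

Let a continuous functional annihilate all $\Phi_\theta$. It is represented by $f_1\in L^\infty(0,\tau)$ and a function $f_2$ with $|f_2(r)|\le c(1+r)^\gamma$. Thus

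$$\int_0^\tau n_j(r-\theta)f_1(r)\,dr+\Psi(\theta)=0,\qquad\Psi(\theta):=\int_{2\tau}^\infty\mathbf n(r-\theta)\cdot f_2(r)\,dr.$$

By the complex bounds of Lemma 1 and $\beta>\gamma$, the function $\Psi$ is real analytic on $\theta<2\tau$. For $\tau<\theta<2\tau$ the first integral vanishes, so $\Psi=0$ there. Hence $\Psi=0$ for all $\theta<2\tau$.

It follows that $n_j*f_1(\tau-\cdot)=0$ on $(0,\tau)$. The kernel $n_j$ is analytic and not identically zero, so it vanishes on no interval of positive times. Lemma 2 gives $f_1=0$ a.e., and the functional annihilates $(1,0)$. The Hahn–Banach theorem completes the proof. ∎

## Appendix B. Proof of Lemma 3

The argument adapts the usual splitting into a rational unstable part and a stable remainder [21].

Suppose that group $l$ uses a proper rational controller $K_l(s)$ whose realization has characteristic polynomial $k_l$. By triangularity, the closed-loop characteristic function is

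$$\chi\prod_lk_l\det(I-K_lG^{(l)}).\tag{23}$$

First put a filter $1/(s+1)$ before every input. This replaces $\chi_K(s)$ by $(s+1)^N\chi_{K/(s+1)}(s)$. A polynomial in $K$ that vanishes for all real block diagonal $K$ also vanishes for complex ones. Hence no unstable quotient fixed mode is created. Next apply a constant block diagonal feedback that makes the characteristic function nonzero at $s=0$. This preserves triangularity and the absence of common zeros of the $\chi_K$.

We may thus assume that $\chi(0)\ne0$. Any proper controller for the modified plant gives a strictly proper one for the original plant.

Write $G^{(l)}=U_l+V_l$, where $U_l$ is the sum of the principal parts at the finitely many poles in $\overline{\mathbb C}_+$. Then $V_l$ is continuous on $\overline{\mathbb C}_+$, analytic inside and zero at infinity. Let $(A_l',B_l',C_l')$ be a real minimal realization of $U_l$, and put $a_l=\det(sI-A_l')$.

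Choose an observer-based stabilizing controller $K_l'$ for $U_l$. Polynomials are dense in the disc algebra, so there is a stable, strictly proper, real rational $V_l'$ with

$$\sup_{\overline{\mathbb C}_+}\big|(I-K_l'U_l)^{-1}K_l'(V_l-V_l')\big|<1.$$

Use the controller $u=K_l'(y-V_l'u)$. For this controller, $a_lk_l\det(I-K_lG^{(l)})$ equals a Hurwitz polynomial times

$$\det\big(I-(I-K_l'U_l)^{-1}K_l'(V_l-V_l')\big).$$

It is therefore continuous and has no zero on $\overline{\mathbb C}_+$. By (23), the function $\chi^\circ=\chi/\prod_la_l$ extends continuously to $\overline{\mathbb C}_+$ and has the same zeros there as the closed loop.

For every constant block diagonal $K$ with blocks $K^{(l)}$,

$$\chi_K=\chi^\circ\prod_l\det\begin{pmatrix}sI-A_l'&-B_l'\\-K^{(l)}C_l'&I-K^{(l)}V_l\end{pmatrix}.$$

A zero of $\chi^\circ$ in $\overline{\mathbb C}_+$ would thus be an unstable quotient fixed mode. Hence there is none.

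An inactive group contributes only its polynomial $k_l$ to (23), so its controller can be deleted. ∎

## Appendix C. Proof that (c) implies (a) in Theorem 2

Let $\lambda$ be an unstable quotient fixed mode. We construct a disturbance that one set of stations cannot see and the others cannot counteract.

**Part 1: a rank-deficient cut.** The function $\chi_K=\chi\det(I-KG)$ is unchanged when strictly lower triangular blocks are added to a block diagonal $K$. Hence

$$\Delta(\lambda)-A-\sum_lB_{S_l}K_lC_{S_1\cup\dots\cup S_l}$$

has rank below $n$ for all complex matrices $K_l$.

We use the rank argument of [3]. Suppose that $X+YKZ$ has rank below $n$ for all $K$, and take $K$ for which the rank is maximal. Either all columns of $Y$ lie in its column space or all rows of $Z$ lie in its row space, since otherwise a rank-one change would increase the rank. So $(X\ \ Y)$ or $\binom XZ$ has rank below $n$. If $X$ depends affinely on further free parameters, one of these alternatives holds for all their values, because two proper algebraic sets cannot cover the parameter space.

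Eliminating the $K_l$ in turn gives a matrix of rank below $n$. In it, $\Delta(\lambda)-A$ is bordered, for each $l$, by either the columns $B_{S_l}$ or the rows $C_{S_1\cup\dots\cup S_l}$. Let $l^*$ be the last index of the second kind, or zero if there is none. Put $U=S_1\cup\dots\cup S_{l^*}$, and let $D$ be the set of remaining stations. Then $G_{UD}\equiv0$, and

$$\mathcal R(s)=\begin{pmatrix}\Delta(s)-A&-B_D\\C_U&0\end{pmatrix}$$

has rank $r<n$ at $\lambda$. It has rank $n$ wherever $\chi(s)\neq0$.

**Part 2: an invisible disturbance.** In suitable constant complex bases, $\mathcal R(\lambda)=\operatorname{diag}(I_r,0)$. In the corresponding blocks,

$$\mathcal R(s)\begin{pmatrix}-\operatorname{adj}(\mathcal R_{11})\mathcal R_{12}\\(\det\mathcal R_{11})I\end{pmatrix}=\begin{pmatrix}0\\\Sigma(s)\end{pmatrix},$$

and $\Sigma\not\equiv0$ because $r<n$. The entries are finite combinations of nonnegative powers of $s$.

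Take a nonzero column of the right side. If $\lambda\ne0$, divide it by the highest power of $s-\lambda$ that divides it. If $\lambda=0$, divide it by the lowest power of $s$ that occurs in it. Divide further by a high power of $s+1$, and return to the original bases. We obtain a column $\Omega\in\mathcal S_b$, for some $b\in(0,1)$, such that

$$\Omega(s)\in\operatorname{Ran}\mathcal R(s)\quad(s\neq\lambda),\qquad\Omega(\lambda)\notin\operatorname{Ran}\mathcal R(\lambda).$$

Let $f(t)=e^{\mathrm it\operatorname{Im}\lambda}(1+t)^{-\gamma}$, with Laplace transform $F$. Define $(d,-\nu_U)$ to be the signal with transform $\Omega F$, and put $\nu_D=0$. By Lemma 1, these signals are continuous and tend to zero.

The range condition and $G_{UD}\equiv0$ show that the joint contribution of $d$ and $\nu_U$ to $y_U$ is zero. The plant is real, so the same holds for their real and imaginary parts.

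**Part 3: the contradiction.** Suppose that a controller satisfies (c). Run it with zero disturbance, with the real part, and with the imaginary part. Denote the three bounded states by $x^0,x^1,x^2$.

In each run, $(u_U,y_U)$ also solves the undisturbed loop with the stations in $D$ switched off. By uniqueness, it is the same in all three runs. Hence $\bar x=(x^1-x^0)+\mathrm i(x^2-x^0)$ is bounded and satisfies, for some $\bar u$,

$$\mathcal D^\alpha\bar x=A\bar x+B_D\bar u+d,\qquad C_U\bar x=-\nu_U,\qquad\bar x(0)=0.$$

Choose a row $\mathbf p=(\mathbf p_1,\mathbf p_2)$ with $\mathbf p\mathcal R(\lambda)=0$ and $\mathbf p\Omega(\lambda)\ne0$. Integrate the state equation once and multiply it by $\mathbf p_1$. This eliminates $\bar u$, because $\mathbf p_1B_D=0$, so no growth bound on $\bar u$ is needed. With $X$ the transform of $\bar x$, we obtain

$$\mathbf p_1\big(\Delta(s)-\Delta(\lambda)\big)X(s)=\mathbf p\,\Omega(s)F(s),\qquad\operatorname{Re}s>0.$$

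If $\operatorname{Re}\lambda>0$, the left side vanishes at $\lambda$. The right side does not, since $F(\lambda)>0$.

If $\operatorname{Re}\lambda=0$, put $s=\lambda+\sigma$ and let $\sigma\downarrow0$. Since $X(s)=O(1/\sigma)$, the left side is $O(\sigma^{\underline\alpha-1})$. The right side has exact order $\sigma^{\gamma-1}$, which is larger because $\gamma<\underline\alpha$.

Both cases are contradictory, so (c) fails. ∎
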